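\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Synthesis and Indecomposability\\ of Monotone Dynamical Transportation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether every monotone dynamical transportation network can be imitated by a monotone network whose junctions are small. The imitation may have any size and topology and may use any monotone junction rules. It only has to approximate the response of the original network, that is, the map from on-ramp inflows to equilibrium off-ramp flows.

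First, we determine all possible responses. With $n$ on-ramps and $m$ off-ramps, their uniform limits are exactly the maps that preserve order and total flow. One merge with $n+m$ incoming cells, together with standard three-legged junctions, suffices to approximate any such map.

Then, we prove that a junction of this order of size is unavoidable. For all $n$ and $k$, there is a monotone network with $n$ on-ramps and at most $n$ off-ramps such that every monotone imitation with at most $k$ cells per junction sends, for some inflow, a fraction at least $1-27(k/n)^{1/10}$ of the traffic to the wrong off-ramps. Thus junctions with order $n$ cells are needed to route even one percent of the traffic correctly. The underlying bound also holds for time-varying rules, over every time horizon.

Finally, we give an explicit example with five on-ramps and five off-ramps in which junctions with at most five legs must misroute five percent of the traffic.
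\end{abstract}

\section{Introduction}

Macroscopic models of road traffic are assembled from simple parts. Roads are cut into cells, and cells are joined at junctions, where a rule converts demands and supplies into flows. Since the network version of the Cell Transmission Model \cite{Daganzo}, it has been common to work with three-legged junctions, and to represent a complicated junction by several simple ones; see also \cite[Section IV]{CAK}. One hopes that this costs additional cells and nothing else.

Lovisari, Como, Rantzer and Savla \cite{LCRS} singled out the class of \emph{monotone} dynamical transportation networks. These preserve the order of trajectories and do not expand their $\ell_1$ distance, which leads to a global stability theory. The class is defined by sign conditions, and these make sense for junctions of any size. This raises the following question. Can every monotone network be imitated by a monotone network with three-legged junctions or, failing that, with junctions of some bounded degree?

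We give the word ``imitate'' a weak meaning. Only the equilibrium flows on the ramps have to be matched, and only approximately. The imitation may contain cycles and any number of cells, and each of its junctions may use a monotone rule designed for the purpose. Even so, the answer is negative. For networks with $n$ on-ramps and at most $n$ off-ramps, degree $2n+1$ allows arbitrary accuracy, while with degree $o(n)$ the fraction of misrouted traffic tends to one in the worst case.

The obstruction is a storage function defined on many trajectories at once. At any time, each cell ranks these trajectories by density, so that a junction of degree $k$ sees only $k$ rankings. From an expander graph we build a function that, along any $k$ rankings, is the value of a linear program with order constraints only. Monotonicity and mass conservation prevent the junction from increasing such a value. A junction that sees all on-ramps at once is not subject to this restriction.

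The closest earlier results that we know of concern discrete circuits. Hyvernat \cite[Proposition 4]{Hyvernat} proved that a class of contractive increasing Boolean operators is not finitely generated. That result is about exact representation by Boolean circuits, and does not address divisible flow, feedback or approximation. \v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ} found a Boolean map in five variables that preserves order and weight but increases a submodular cost, so that it is not a composition of two-input comparators. Our small example in Section~\ref{sec:example} is a real-valued counterpart of theirs, and excludes all monotone junctions of degree at most five. In the opposite direction, Holroyd, Levine and Winkler \cite{HLW} showed that a few types of small gates generate the increasing maps computed by finite abelian processors. Their gates may duplicate their input, which a junction cannot do. In traffic networks, the storage function used in \cite{CLS,LCRS} is the $\ell_1$ distance between two trajectories. It is non-increasing in all monotone networks, and therefore cannot detect the degree. Among our tools, the Lov\'asz extension \cite{Edmonds,Lovasz} and parametric submodular optimization \cite{Topkis,Fujishige} are classical, and the set function in Section~\ref{subsec:small} is a version of the matroid rank functions that Balcan and Harvey \cite{BH} built from expanders to prove lower bounds in learning theory.

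The contributions of this paper are three. We characterize the responses of monotone networks up to uniform approximation (Theorem~\ref{thm:synthesis}). We show that the junction degree needed to imitate them is of order $n$ for every fixed error tolerance in $(0,1)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). We also show that the obstruction is already present with ten ramps (Proposition~\ref{prop:example}).

Section~\ref{sec:model} recalls the model and defines the response. Section~\ref{sec:synthesis} treats synthesis, and Section~\ref{sec:dissipation} derives a dissipation inequality for networks of bounded degree. The lower bound is proved in Section~\ref{sec:lower}, the small example is in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:submodular} collects the facts on submodular functions that we use, and Appendix~\ref{app:technical} contains the proof of Lemma~\ref{lem:expander}.

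\subsection{Notation}

We write $|A|$ for the cardinality of a set $A$, and $|x|=\sum_ix_i$ for a nonnegative vector $x$. Vectors are ordered componentwise, $x\vee y$ and $x\wedge y$ are the componentwise maximum and minimum, $\one$ is the all-one vector, and $z^+=\max\{z,0\}$. A \emph{box} is a finite product of intervals of the form $[0,b]$ or $[0,\infty)$.

A finite set $\Omega$ will index \emph{scenarios}, which appear as superscripts. Given vectors $x^a$, $a\in\Omega$, we denote by $x_i=(x_i^a)_{a\in\Omega}\in\RR^\Omega$ the vector of their $i$-th components. Likewise, for a map $T$, we put $T_i(x)=(T_i(x^a))_{a\in\Omega}$.

\section{Monotone networks and their responses}
\label{sec:model}

We use the model of \cite{LCRS}. The cells $i\in\E$ are the links of a finite directed multigraph without self-loops. One node represents the external world. The cells leaving it form the set $\R$ of on-ramps, and those entering it form the set $\R^o$ of off-ramps. An off-ramp can be reached from every cell. The other nodes are \emph{junctions}. A junction $v$ has incoming cells $\E_v^-$ and outgoing cells $\E_v^+$, and we put $\E_v=\E_v^-\cup\E_v^+$. The \emph{degree} of $v$ is $|\E_v|$, and the degree of the network is the largest degree of a junction.

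Cell $i$ has a density $\rho_i\in[0,B_i]$, a demand $d_i(\rho_i,t)$ that is increasing in $\rho_i$ and vanishes at $0$, and a supply $s_i(\rho_i,t)$ that is non-increasing in $\rho_i$ and vanishes at $B_i$. On-ramps have infinite supply and $B_i=\infty$. The dynamics are
\begin{equation}\label{eq:dyn}
\dot\rho_i=\fin_i(\rho,t)-\fout_i(\rho,t),\qquad i\in\E .
\end{equation}
Here $\fin_i=\lambda_i$ is a constant exogenous inflow if $i\in\R$, and $\fin_i=\sum_jf_{ji}$ otherwise. Similarly, $\fout_i=d_i$ if $i\in\R^o$, and $\fout_i=\sum_jf_{ij}$ otherwise. The flow $f_{ij}$ vanishes unless $i\in\E_v^-$ and $j\in\E_v^+$ for some junction $v$. Given turning preferences $R_{ij}(t)\ge0$ with $\sum_{j\in\E_v^+}R_{ij}=1$, the flows at $v$ satisfy
\begin{equation}\label{eq:constraints}
0\le f_{ij}\le R_{ij}d_i,\qquad \sum_if_{ij}\le s_j,
\end{equation}
and
\begin{equation}\label{eq:free}
\sum_iR_{ij}d_i\le s_j\quad\forall j\in\E_v^+\qquad\Longrightarrow\qquad f_{ij}=R_{ij}d_i\quad\forall i\in\E_v^-,\ j\in\E_v^+ .
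\end{equation}
Flows and demands are piecewise continuous in $t$ and Lipschitz in $\rho$, uniformly in $t$. As in all the examples of \cite{LCRS}, the flows at $v$ depend only on the densities of the cells in $\E_v$. Without this convention the degree would have no meaning.

The network is \emph{monotone} if, for all $j\ne i$, the inflow $\fin_i$ is non-decreasing in $\rho_j$ and the outflow $\fout_i$ is non-increasing in $\rho_j$. In this case the solution of \eqref{eq:dyn} is a non-decreasing function of the initial state and of $\lambda$ \cite[Theorem 1(i)]{LCRS}.

\begin{example}\label{ex:proportional}
The non-FIFO proportional rule is
\[
f_{ij}=R_{ij}d_i\,\min\Big\{1,\frac{s_j}{\sum_lR_{lj}d_l}\Big\},
\]
with $f_{ij}=0$ when the denominator vanishes. It is monotone \cite[Example 3]{LCRS}. At a junction with a single incoming cell it reads $f_{ij}=\min\{R_{ij}d_i,s_j\}$.
\end{example}

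\begin{definition}
A \emph{transfer map} is a map $F$ from a box in $\RR_+^n$ to $\RR_+^m$ such that $|F(x)|=|x|$ for all $x$, and $F(x)\le F(y)$ whenever $x\le y$.
\end{definition}

Transfer maps are Lipschitz, since $\|F(x)-F(y)\|_1\le|F(x\vee y)|-|F(x\wedge y)|=\|x-y\|_1$; this observation is due to Crandall and Tartar \cite{CT}. They arise here as follows.

\begin{proposition}\label{prop:response}
Let a time-invariant monotone network with $n$ on-ramps admit an equilibrium for the inflow $\one$. Then, for every $\lambda\in[0,1]^n$, the solution starting from the empty network converges to an equilibrium, and all equilibria have the same vector $\Phi(\lambda)$ of off-ramp outflows. Moreover, $\Phi$ is a transfer map.
\end{proposition}
\begin{proof}
The solution starting from $0$ satisfies $\rho(t')\ge\rho(0)$, hence $\rho(t+t')\ge\rho(t)$, for all $t,t'\ge0$. It is bounded by the equilibrium for the inflow $\one$. It therefore converges to an equilibrium $\rho^*(\lambda)$, which is non-decreasing in $\lambda$ and lies below every other equilibrium for the inflow $\lambda$. At every such equilibrium the off-ramp outflows sum to $|\lambda|$. They dominate those at $\rho^*(\lambda)$, and so they coincide with them.
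\end{proof}

We call $\Phi$ the \emph{response} of the network. Whenever we speak of a response, the assumptions of Proposition~\ref{prop:response} are understood. Two transfer maps on $[0,1]^n$ will be compared through
\[
\Delta(F,\Phi)=\sup\Big\{\frac{\|F(\lambda)-\Phi(\lambda)\|_1}{2|\lambda|}:\ \lambda\in[0,1]^n,\ |\lambda|\ge1\Big\}\in[0,1].
\]
The ratio equals $\sum_j(F_j(\lambda)-\Phi_j(\lambda))^+/|\lambda|$. It is the fraction of the traffic that has to change off-ramp in order to turn $\Phi(\lambda)$ into $F(\lambda)$. For $k\ge3$, let
\[
\Delta^*(n,k)=\sup_{\Phi}\ \inf_{\Psi}\ \Delta(\Phi,\Psi).
\]
Here $\Phi$ ranges over the responses of monotone networks with $n$ on-ramps and at most $n$ off-ramps, and $\Psi$ over the responses of monotone networks of degree at most $k$ with the same ramps. If degree $k$ were always sufficient, then $\Delta^*(n,k)$ would vanish for all $n$.

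\section{Network synthesis}
\label{sec:synthesis}

In this section we prove a converse of Proposition~\ref{prop:response}. A given transfer map will be encoded in a merge. The merge has $n$ \emph{primary} incoming cells, which have right of way, and $m$ \emph{secondary} ones. The map specifies how much of each secondary flow is displaced by the primary traffic.

\begin{lemma}\label{lem:merge}
Let $F:[0,1]^n\to\RR_+^m$ be a transfer map. There is a monotone rule for a merge with $n$ primary and $m$ secondary cells that satisfies \eqref{eq:constraints}--\eqref{eq:free} and has the following property. If the primary demands are $y\in[0,1]^n$, all secondary demands are at least $n$, and the supply is $mn$, then primary cell $i$ has outflow $y_i$ and secondary cell $j$ has outflow $n-F_j(y)$.
\end{lemma}
\begin{proof}
Let $y\in\RR_+^n$ and $b\in\RR_+^m$ be the primary and secondary demands, and let $s$ be the supply. Put $u_j=\min\{b_j,\,n-F_j(y\wedge\one)\}\ge0$. Serve the claims
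\[
y_1,\dots,y_n,\quad u_1,\dots,u_m,\quad b_1-u_1,\dots,b_m-u_m
\]
in this order until the supply is exhausted. Secondary cell $j$ receives what is served of $u_j$ and of $b_j-u_j$. This rule is Lipschitz and satisfies \eqref{eq:constraints}--\eqref{eq:free}. The total flow $\min\{s,|y|+|b|\}$ is non-decreasing in the demands.

It remains to check that each outflow is non-decreasing in $s$ and non-increasing in the other demands. This is clear for primary cell $i$, whose outflow is $\min\{y_i,(s-\sum_{l<i}y_l)^+\}$. For secondary cell $j$, put
\[
P_j=s-|y|-\sum_{l<j}u_l,\qquad Q_j=s-|y|-\sum_{l<j}b_l-\sum_{l>j}u_l\le P_j .
\]
Its outflow is
\[
\min\{u_j,P_j^+\}+\min\{b_j-u_j,(Q_j-u_j)^+\}=\max\big\{0,\ \min\{u_j,P_j\},\ \min\{b_j,Q_j\}\big\},
\]
as one sees by separating the cases $Q_j>u_j$ and $Q_j\le u_j$. If $y$ is raised to $y'$, no $u_l$ increases, and their total decrease is at most $|F(y'\wedge\one)|-|F(y\wedge\one)|\le|y'|-|y|$. Hence $u_j$, $P_j$ and $Q_j$ are non-increasing in $y$. They are also non-increasing in $b_l$ for $l\ne j$, and non-decreasing in $s$. So the rule is monotone.

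In the situation of the statement, $u_j=n-F_j(y)$ and $|y|+|u|=mn=s$. Exactly the claims $y$ and $u$ are then served.
\end{proof}

\begin{theorem}\label{thm:synthesis}
Let $F:[0,1]^n\to\RR_+^m$ be a transfer map and let $\varepsilon>0$. There is a monotone network of degree $n+m+1$ whose response satisfies $\|\Phi(\lambda)-F(\lambda)\|_1\le\varepsilon$ for all $\lambda\in[0,1]^n$. Its demands are linear and its supplies are saturated affine. Apart from one merge, its junctions have three legs and use the rule of Example~\ref{ex:proportional}. In particular, the uniform limits of responses of monotone networks are exactly the transfer maps.
\end{theorem}
\begin{proof}
All cells have demand $d_i(\rho_i)=\rho_i$. Cells other than on-ramps have supply $\min\{\bar s_i,B-\rho_i\}$, where $B$ will be large and $\bar s_i=B$ unless stated otherwise. Three-legged merges and diverges in free-flow add flows and split them in fixed proportions.

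We need one further element. A \emph{tap} of size $\gamma$ and ratio $\alpha\in(0,1)$ is a diverge with turning preferences $(\alpha,1-\alpha)$ whose first outgoing cell has $\bar s_i=\gamma$. Let $z$ satisfy $\alpha z\ge\gamma$, and give the incoming cell the density $(z-\gamma)/(1-\alpha)$. The demand towards the first outgoing cell is then at least $\gamma$. If $B$ is large enough, the two outflows are $\gamma$ and $z-\gamma$.

Fix $\delta\in(0,1)$ with $2\delta n\le\varepsilon$, and put $\eta=\delta^2/2$. We describe the network together with its equilibrium flows for an inflow $\lambda\in[0,1]^n$ with $|\lambda|\ge\delta$. Write $y=(1-\delta)\lambda$.
\begin{enumerate}
\item On-ramp $i$ is split. The part $y_i$ enters primary cell $i$ of the merge of Lemma~\ref{lem:merge}. The parts $\delta\lambda_i$ are added. From their sum, a tap of ratio $1/2$ extracts $\eta$, and the remainder $\delta|\lambda|-\eta$ is led to off-ramp $1$.
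\item A \emph{feeder} cell carrying $2mn$ is split into $m$ cells carrying $2n$ each. The $j$-th of them ends in a diverge $v_j$ with equal turning preferences. The first outgoing cell of $v_j$ is secondary cell $j$ of the merge, and carries $n-F_j(y)$. The second carries $n+F_j(y)$.
\item From this second cell, a tap of ratio $1-\eta/(mn)$ extracts $n-\eta/m$. The remainder $F_j(y)+\eta/m$ is led to off-ramp $j$.
\item The outgoing cell of the merge has $\bar s_i=mn$ and carries $mn$. It is added to the $m+1$ extracted flows, and the sum $mn+\eta+(mn-\eta)=2mn$ forms the feeder.
\end{enumerate}
The network is monotone and does not depend on $\lambda$.

Give the incoming cell of each tap the density specified above, the incoming cell of $v_j$ the density $2(n+F_j(y))$, and secondary cell $j$ the density $B-n+F_j(y)$. Give every other cell a density equal to its flow. Except on secondary cells, these densities are bounded independently of $B$ and $\lambda$. Hence, for large $B$, the secondary demands are at least $n$, and the term $B-\rho_i$ restricts the inflow of secondary cells only. At $v_j$, the demand in each direction is $n+F_j(y)$, and the supply of the secondary cell is $n-F_j(y)$. So the flows at $v_j$ are as listed. Those at the large merge are as listed by Lemma~\ref{lem:merge}, and every tap satisfies $\alpha z\ge\gamma$. Thus each cell has equal inflow and outflow, and the state is an equilibrium.

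This applies to $\lambda=\one$, so Proposition~\ref{prop:response} provides a response $\Phi$. If $|\lambda|\ge\delta$, both $\Phi(\lambda)$ and $F(\lambda)$ dominate $F(y)$, and exceed it in total by $\delta|\lambda|$. Hence $\|\Phi(\lambda)-F(\lambda)\|_1\le2\delta n$. If $|\lambda|<\delta$, this distance is at most $2|\lambda|<2\delta$. The last assertion follows because a limit of transfer maps is a transfer map.
\end{proof}

\section{Dissipation analysis}
\label{sec:dissipation}

We now run one network in several scenarios $a\in\Omega$, with inflows $\lambda^a$ and solutions $\rho^a(t)$. Let $h$ be a submodular function on the subsets of $\Omega$, with $h(\emptyset)=0$. Its Lov\'asz extension $\hat h$, adapted chains and greedy vectors are recalled in Appendix~\ref{app:submodular}. Our storage function is
\[
V(t)=\sum_{i\in\E}\hat h(\rho_i(t)).
\]
If $|\Omega|=2$, and $h$ equals $1$ on singletons and $0$ on $\Omega$, then $V$ is the $\ell_1$ distance between two solutions. The next definition isolates the functions $h$ that are suited to a given degree.

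\begin{definition}\label{def:dissipative}
A submodular function $h$ with $h(\emptyset)=0$ is \emph{$k$-dissipative} if the following holds for every $l\le k$. Let $T$ be a transfer map from a box in $\RR_+^l$ to $\RR_+^l$, and let $x^a$, $a\in\Omega$, be points of the box. For $i=1,\dots,l$, let $p_i$ be the greedy vector of any chain adapted to $x_i$. Then
\begin{equation}\label{eq:dissipative}
\sum_{i=1}^l\ip{p_i}{T_i(x)}\le\sum_{i=1}^l\ip{p_i}{x_i}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:dissipation}
Consider a monotone, possibly time-varying, network of degree at most $k$, and let $h$ be $k$-dissipative. Denote by $q_j^a(t)=d_j(\rho_j^a(t),t)$ the outflow of off-ramp $j$ in scenario $a$. Then, for almost every $t$,
\begin{equation}\label{eq:dissipation}
\dot V(t)\le\sum_{i\in\R}\hat h(\lambda_i)-\sum_{j\in\R^o}\hat h(q_j(t)).
\end{equation}
\end{proposition}
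\begin{proof}
The functions $\rho_i(\cdot)$ and $\hat h(\rho_i(\cdot))$ are locally Lipschitz. Fix $t>0$ at which they are all differentiable and \eqref{eq:dyn} holds. For each cell $i$, choose a chain adapted to $\rho_i(t)$, with greedy vector $p_i$. By \eqref{eq:greedy}, the function $\hat h(\rho_i(\cdot))-\ip{p_i}{\rho_i(\cdot)}$ is nonnegative and vanishes at $t$. Its derivative at $t$ is therefore zero, and $\dot V=\sum_i\ip{p_i}{\dot\rho_i}$.

For a junction $v$, put $g_i^v=\fin_i(\cdot,t)$ if $i\in\E_v^+$, and $g_i^v=-\fout_i(\cdot,t)$ if $i\in\E_v^-$. Then
\[
\dot V=\sum_v\sum_{i\in\E_v}\ip{p_i}{g_i^v(\rho)}+\sum_{i\in\R}\ip{p_i}{\lambda_i}-\sum_{j\in\R^o}\ip{p_j}{q_j}.
\]
The map $g^v$ depends only on the densities in $\E_v$, is Lipschitz, and vanishes at $0$. Its components sum to zero, and $g_i^v$ is non-decreasing in $\rho_j$ for $j\ne i$. Hence $T(x)=x+\delta g^v(x)$ is a transfer map in at most $k$ variables when $\delta>0$ is small. By \eqref{eq:dissipative}, the contribution of each junction is nonpositive.

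Finally, $\ip{p_i}{\lambda_i}\le\hat h(\lambda_i)$ by \eqref{eq:greedy}. Since $d_j$ is increasing and vanishes at $0$, a chain adapted to $\rho_j$ is adapted to $q_j$, so that $\ip{p_j}{q_j}=\hat h(q_j)$.
\end{proof}

\begin{remark}\label{rem:general}
The proof uses only that the internal dynamics are a sum of Lipschitz, monotone, mass-conserving terms, each of which involves at most $k$ cells and vanishes when those cells are empty. In particular, it allows speed limits, turning preferences and supply thresholds that vary in time or respond to the densities at the junction. The closed loop must remain monotone, and the same policy must be used in all scenarios.
\end{remark}

\section{Indecomposability of monotone networks}
\label{sec:lower}

Our main result concerns a sorting task. There is a list of inflow patterns, each with a target off-ramp, and the network has to send the traffic of each pattern to its target.

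\begin{theorem}\label{thm:main}
Let $D\ge8$, $k\ge3$ and $n\ge k(3D)^{10}$ be integers. There exist $m\le n$, a set $\Omega$ of $n$ scenarios, nonzero inflow vectors $\lambda^a\in\{0,1\}^n$ and targets $\chi(a)\in\{1,\dots,m\}$, $a\in\Omega$, such that the following holds for networks with $n$ on-ramps and $m$ off-ramps.
\begin{enumerate}
\item[(i)] Some monotone network of degree $n+m+1$ has a response with
\[
\Phi_{\chi(a)}(\lambda^a)\ge\Big(1-\frac5D\Big)|\lambda^a|\qquad\forall a\in\Omega .
\]
\item[(ii)] In every monotone, possibly time-varying, network of degree at most $k$, the solutions starting from the empty network satisfy
\[
\sum_{a\in\Omega}\int_0^Hq_{\chi(a)}^a(t)\,dt\le\frac3D\,H\sum_{a\in\Omega}|\lambda^a|\qquad\forall H\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For all $n\ge1$ and $k\ge3$,
\[
\Delta^*(n,k)\ge1-27\,(k/n)^{1/10},\qquad\text{and}\qquad\Delta^*(n,k)=0\quad\text{if }k\ge2n+1 .
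\]
Hence, for each fixed $\varepsilon\in[0,1)$, the least $k$ with $\Delta^*(n,k)\le\varepsilon$ is $\Theta(n)$.
\end{corollary}
\begin{proof}
The equality follows from Proposition~\ref{prop:response} and Theorem~\ref{thm:synthesis}. For the inequality, put $\xi=(n/k)^{1/10}/3$, so that the claimed bound is $1-9/\xi$. We may assume $\xi\ge9$. Apply Theorem~\ref{thm:main} with $D=\lfloor\xi\rfloor\ge8\xi/9$, and let $\Phi$ be as in (i). Let $\Psi$ be the response of a monotone network of degree at most $k$. Dividing (ii) by $H$ and letting $H\to\infty$, we find a scenario with $\Psi_{\chi(a)}(\lambda^a)\le3|\lambda^a|/D$. Thus $\Delta(\Phi,\Psi)\ge1-8/D\ge1-9/\xi$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We put
\[
\beta=D-3,\qquad M=\frac{n}{81D^4},\qquad K=324D^6 .
\]
The assumption on $n$ gives
\begin{equation}\label{eq:kK}
M\ge729kD^6\ge kK .
\end{equation}

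\subsection{The inflow patterns}

The patterns are the neighborhoods in a bipartite graph between $\Omega$ and $\R$, where $|\Omega|=|\R|=n$. For a set $X$ contained in either side, $\Gamma(X)$ denotes its set of neighbors. The next lemma is a standard fact about random graphs; see \cite{HLW}. A proof with these constants is in Appendix~\ref{app:technical}.

\begin{lemma}\label{lem:expander}
There is a bipartite graph between $\Omega$ and $\R$ in which every vertex has at most $D$ neighbors, and
\begin{equation}\label{eq:expansion}
|\Gamma(X)|\ge(D-2)|X|
\end{equation}
for every set $X$ with $|X|\le M$ that is contained in one side.
\end{lemma}

Let $\lambda^a$ be the indicator vector of $\Gamma(a)$. For an on-ramp $r$, the vector $\lambda_r\in\RR^\Omega$ is then the indicator of $\Gamma(r)$.

Each scenario shares an on-ramp with fewer than $D^2$ others. We can therefore color $\Omega$ greedily with $D^2$ colors, so that scenarios of the same color share no on-ramp. Cut each color class into blocks of size $K$ and at most one smaller block. This gives a partition $\Omega_1,\dots,\Omega_m$ with
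\begin{equation}\label{eq:blocks}
|\Omega_j|\le K,\qquad|\Omega_j\cap\Gamma(r)|\le1\quad\forall r\in\R,\qquad m\le\frac nK+D^2\le\frac{M}{2D^2}.
\end{equation}
The last step uses $n/K=M/(4D^2)$ and \eqref{eq:kK}. Set $\chi(a)=j$ for $a\in\Omega_j$.

\subsection{Sorting with one large junction}

In view of Theorem~\ref{thm:synthesis}, we have to find a transfer map that sorts the patterns. The difficulty is that an on-ramp belongs to about $D$ patterns, whereas an additional unit of inflow may be credited only once, and credit may never be withdrawn. The next lemma achieves this when the total inflow is moderate. It is a principal partition \cite{Topkis,Fujishige}, restricted to small sets.

\begin{lemma}\label{lem:decoder}
On the set $\{x\in[0,1]^n:|x|\le M/2\}$ there are non-decreasing functions $c_a$, $a\in\Omega$, such that $c_a(0)=0$, $c_a(\lambda^a)=\beta$, and
\[
\sum_ac_a(x')-\sum_ac_a(x)\le|x'|-|x|\qquad\text{whenever }x\le x'.
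\]
\end{lemma}
\begin{proof}
For $\theta\in[0,\beta]$, maximize
\[
\varphi_{x,\theta}(U)=\theta|U|-\sum_{r\in\Gamma(U)}(1-x_r)
\]
over the sets $U\subseteq\Omega$ with $|U|\le M$, and denote the maximum by $\mu(x,\theta)$. By \eqref{eq:expansion}, these sets satisfy $\varphi_{x,\theta}(U)\le|x|-|U|$. Since $\varphi_{x,\theta}(\emptyset)=0$, every maximizer has $|U|\le|x|\le M/2$.

Let $x\le x'$ and $\theta\le\theta'$, and let $U$ and $U'$ be corresponding maximizers. Since $\Gamma(U\cap U')\subseteq\Gamma(U')$,
\begin{align*}
\varphi_{x',\theta'}(U\cup U')-\varphi_{x',\theta'}(U')
&=\theta'|U\setminus U'|-\sum_{r\in\Gamma(U)\setminus\Gamma(U')}(1-x_r')\\
&\ge\theta|U\setminus U'|-\sum_{r\in\Gamma(U)\setminus\Gamma(U\cap U')}(1-x_r)\\
&=\varphi_{x,\theta}(U)-\varphi_{x,\theta}(U\cap U')\ \ge\ 0 .
\end{align*}
As $|U\cup U'|\le M$, the union is a maximizer for $(x',\theta')$. It follows that there is a largest maximizer $U(x,\theta)$, and that it is non-decreasing in $(x,\theta)$. Let $c_a(x)$ be the length of the interval $\{\theta\in[0,\beta]:a\in U(x,\theta)\}$. This function is non-decreasing, and $c_a(0)=0$.

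The function $\mu(x,\cdot)$ is a maximum of finitely many affine functions. It vanishes at $0$, and has slope $|U(x,\theta)|$ except at finitely many points. Hence $\sum_ac_a(x)=\mu(x,\beta)$. When $x$ is raised to $x'$, each $\varphi_{x,\beta}(U)$ grows by at most $|x'|-|x|$, and so does their maximum.

Finally, let $x=\lambda^a$, which lies in the domain because $D\le M/2$. Adding $a$ to a maximizer respects the size constraint. It does not decrease $\varphi_{x,\theta}$, since $x_r=1$ on $\Gamma(a)$. Thus $a\in U(\lambda^a,\theta)$ for every $\theta$, and $c_a(\lambda^a)=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We spread a small part of the inflow over all off-ramps, so that they are saturated by the time Lemma~\ref{lem:decoder} ceases to apply. For $x\in[0,1]^n$, define
\[
G_j(x)=\begin{cases}\min\Big\{\beta,\ \dfrac{2\beta|x|}{M}+\displaystyle\sum_{a\in\Omega_j}c_a(x)\Big\},&|x|\le M/2,\\[8pt] \beta,&|x|\ge M/2 .\end{cases}
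\]
The two formulas agree when $|x|=M/2$. The map $G$ is non-decreasing, and $G(0)=0$. For $x\le x'$,
\begin{equation}\label{eq:G}
|G(x')|-|G(x)|\le\Big(1+\frac{2\beta m}{M}\Big)(|x'|-|x|)\le\Big(1+\frac1D\Big)(|x'|-|x|).
\end{equation}
Indeed, the first inequality follows from Lemma~\ref{lem:decoder} if $|x'|\le M/2$, and is trivial if $|x|\ge M/2$. In the remaining case, replace $x'$ by the point of the segment from $x$ to $x'$ whose entries sum to $M/2$. The second inequality follows from \eqref{eq:blocks}. Now put
\[
F_j(x)=\Big(1-\frac1D\Big)G_j(x)+\frac1m\Big[\,|x|-\Big(1-\frac1D\Big)|G(x)|\,\Big].
\]
The bracket vanishes at $0$ and is non-decreasing by \eqref{eq:G}. So $F$ is a transfer map, and $F_{\chi(a)}(\lambda^a)\ge(1-1/D)\beta\ge D-4$. Theorem~\ref{thm:synthesis} with $\varepsilon=1$ gives a network with $\Phi_{\chi(a)}(\lambda^a)\ge D-5\ge(1-5/D)|\lambda^a|$.
\end{proof}

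\subsection{The obstruction for small junctions}
\label{subsec:small}

So far we have used the expansion of sets of scenarios. We now use that of sets of on-ramps. For $S\subseteq\Omega$ and $J\subseteq\R$, define, in the manner of \cite{BH},
\begin{equation}\label{eq:h}
\psi(S,J)=|S\cup\Gamma(J)|-\beta|J|,\qquad h(S)=\min\Big\{K,\ \min_{|J|\le M}\psi(S,J)\Big\}.
\end{equation}
Call $J$ \emph{optimal for $S$} if $|J|\le M$ and $\psi(S,J)=h(S)$. By \eqref{eq:expansion}, $\psi(S,J)\ge|J|$ whenever $|J|\le M$. Thus, if $h(S)<K$, an optimal set exists, and every optimal set has fewer than $K$ elements. The only optimal set for $\emptyset$ is $\emptyset$.

\begin{lemma}\label{lem:h}
The function $h$ is non-decreasing and submodular, and $h(\emptyset)=0$. Moreover:
\begin{enumerate}
\item[(i)] $h(\Gamma(r))\le3|\Gamma(r)|/D$ for every $r\in\R$;
\item[(ii)] $h(S)\ge|S\cap\Omega_j|$ for every $S\subseteq\Omega$ and every $j$;
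\item[(iii)] if $S\subseteq S'$, $h(S')<K$ and $J'$ is optimal for $S'$, then some subset of $J'$ is optimal for $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and $h(\emptyset)=0$ are immediate. Since $\Gamma(J\cup J')=\Gamma(J)\cup\Gamma(J')$ and $\Gamma(J\cap J')\subseteq\Gamma(J)\cap\Gamma(J')$, we have
\begin{equation}\label{eq:joint}
\psi(S\cup S',J\cup J')+\psi(S\cap S',J\cap J')\le\psi(S,J)+\psi(S',J').
\end{equation}
Suppose that $h(S),h(S')<K$, with optimal sets $J,J'$. Then $|J\cup J'|\le2K\le M$ by \eqref{eq:kK}, so \eqref{eq:joint} gives $h(S\cup S')+h(S\cap S')\le h(S)+h(S')$. If instead, say, $h(S)=K$, the same inequality follows from $h\le K$ and monotonicity. Hence $h$ is submodular.

For (iii), let $J$ be optimal for $S$. Since $\psi(S',J\cup J')\ge h(S')$, inequality \eqref{eq:joint} gives $\psi(S,J\cap J')\le h(S)$. So $J\cap J'$ is optimal for $S$.

For (i), take $J=\{r\}$ and use $|\Gamma(r)|\le D$ to get $h(\Gamma(r))\le|\Gamma(r)|-(D-3)\le3|\Gamma(r)|/D$.

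For (ii), by monotonicity we may assume $S\subseteq\Omega_j$. By \eqref{eq:blocks}, $|S|\le K$ and $|S\cap\Gamma(J)|\le|J|$. So, for $|J|\le M$,
\[
\psi(S,J)\ge|S|+(D-2)|J|-|J|-\beta|J|=|S|.\qedhere
\]
\end{proof}

The next lemma is the step at which the degree enters.

\begin{lemma}\label{lem:key}
The function $h$ in \eqref{eq:h} is $k$-dissipative.
\end{lemma}
\begin{proof}
Let $l\le k$, the map $T$, the points $x^a$ and the $l$ chains be as in Definition~\ref{def:dissipative}. Go down the $i$-th chain, starting from its largest member with $h<K$. By Lemma~\ref{lem:h}(iii), we can choose for each member $S$ with $h(S)<K$ an optimal set $J_i(S)$, in such a way that $J_i(S)$ is non-decreasing in $S$. Let $J^*$ be the union of all these sets over all $l$ chains. Each chain contributes fewer than $K$ on-ramps, so $|J^*|\le kK\le M$.

Define a \emph{cover} of a vector $\xi\in\RR_+^\Omega$ to be a family of nonnegative numbers $z$, $(u^r)_{r\in J^*}$, $(y^a)_{a\in\Omega}$ such that
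\begin{equation}\label{eq:cover}
y^a\ge\xi^a,\qquad y^a\ge z,\qquad u^r\ge z,\qquad y^a\ge u^r\ \text{ whenever }a\in\Gamma(r).
\end{equation}
Its \emph{cost} is the linear expression
\[
Kz+\sum_{a\in\Omega}(y^a-z)-\beta\sum_{r\in J^*}(u^r-z).
\]

\emph{Step 1: every cover of $\xi$ costs at least $\hat h(\xi)$.} Put $S_\theta=\{a:\xi^a>\theta\}$, $Y_\theta=\{a:y^a>\theta\}$ and $J_\theta=\{r\in J^*:u^r>\theta\}$. The cost equals
\[
Kz+\int_z^\infty\big(|Y_\theta|-\beta|J_\theta|\big)\,d\theta .
\]
By \eqref{eq:cover}, $Y_\theta\supseteq S_\theta\cup\Gamma(J_\theta)$. Since $|J_\theta|\le|J^*|\le M$, the integrand is at least $\psi(S_\theta,J_\theta)\ge h(S_\theta)$. Also $Kz\ge\int_0^zh(S_\theta)\,d\theta$. Adding these bounds gives the claim.

\emph{Step 2: each $x_i$ has a cover of cost $\hat h(x_i)$, with all entries at most $\max_ax_i^a$.} The sets $S_\theta=\{a:x_i^a>\theta\}$ belong to the $i$-th chain. Let $z_i$ be the least $\theta\ge0$ with $h(S_\theta)<K$. It exists and is at most $\max_ax_i^a$. For $\theta\ge z_i$, put $J_\theta=J_i(S_\theta)\subseteq J^*$ and $Y_\theta=S_\theta\cup\Gamma(J_\theta)$. These sets are non-increasing in $\theta$, and are empty for $\theta\ge\max_ax_i^a$. Define
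\[
u_i^r=z_i+\mathrm{length}\{\theta\ge z_i:r\in J_\theta\},\qquad y_i^a=z_i+\mathrm{length}\{\theta\ge z_i:a\in Y_\theta\}.
\]
These numbers satisfy \eqref{eq:cover} and the stated bound. Their cost is
\[
Kz_i+\int_{z_i}^\infty\psi(S_\theta,J_\theta)\,d\theta=\int_0^\infty h(S_\theta)\,d\theta=\hat h(x_i).
\]

\emph{Step 3: apply $T$ to the covers.} Collect the numbers of Step 2 into vectors $z=(z_i)_i$, $u^r=(u_i^r)_i$ and $y^a=(y_i^a)_i$. By the bound on their entries, they lie in the box on which $T$ is defined. They satisfy \eqref{eq:cover} as inequalities between vectors, with $x^a$ in place of $\xi^a$. Since $T$ preserves order, for each $i$ the numbers $T_i(z)$, $T_i(u^r)$, $T_i(y^a)$ form a cover of $T_i(x)$.

The sum over $i$ of the costs is a linear combination of $|z|$, $|u^r|$ and $|y^a|$, and is therefore unchanged by $T$. Steps 1 and 2, together with \eqref{eq:greedy}, now give
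\[
\sum_i\ip{p_i}{T_i(x)}\le\sum_i\hat h(T_i(x))\le\sum_i\hat h(x_i)=\sum_i\ip{p_i}{x_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:key}, Proposition~\ref{prop:dissipation} applies to $h$. We have $V(0)=0$ and $V(H)\ge0$. Integrating Lemma~\ref{lem:h}(ii) over level sets gives $\hat h(q_j)\ge\sum_{a\in\Omega_j}q_j^a$. Integrating \eqref{eq:dissipation} in time and using Lemma~\ref{lem:h}(i), we obtain
\[
\sum_a\int_0^Hq_{\chi(a)}^a\,dt\le\int_0^H\sum_j\hat h(q_j)\,dt\le H\sum_{r\in\R}h(\Gamma(r))\le\frac3DH\sum_{r\in\R}|\Gamma(r)|=\frac3DH\sum_a|\lambda^a| .\qedhere
\]
\end{proof}

\begin{remark}
Part (ii) does not require bounded queues or convergence to an equilibrium. For other initial states, the same bound holds with the constant $V(0)$ added on the right, so the bound on long-run averages is unchanged.
\end{remark}

\section{An example with ten ramps}
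\label{sec:example}

The networks of Theorem~\ref{thm:main} are very large. In this section we show that the obstruction also occurs with few ramps. The example rests on Ingleton's inequality and its violation by the V\'amos matroid \cite{Ingleton}. It parallels the Boolean example of \cite{ZCJ}. The device of a set function that is realizable on suitable subfamilies of sets appears, for subspace arrangements, in \cite{Kinser}.

Write the inflow as $\lambda=(x_1,x_2,y_1,y_2,z)\in[0,1]^5$, and put
\begin{gather*}
X=x_1+x_2,\qquad Y=y_1+y_2,\qquad u_i=\max\{x_i,y_i\},\\
P=\min\{x_1,y_1\}+\min\{x_2,y_2\},\qquad Q=\max\big\{P,\ \min\{X,\,X+Y+z-2\}\big\}.
\end{gather*}
Define
\begin{gather*}
F_1=\min\{1,u_1+z\},\qquad F_2=\min\{1,u_2+(u_1+z-1)^+\},\qquad F_3=(Y+z-2)^+,\\
F_4=\min\{1,Y,Q\},\qquad F_5=\max\{0,\,Q-1,\,X+z-2\}.
\end{gather*}
All five functions are nonnegative and non-decreasing. Since $F_1+F_2=\min\{2,u_1+u_2+z\}$, we have
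\[
|\lambda|-F_1-F_2=\max\{P,\,X+Y+z-2\}.
\]
If $Y+z\ge2$, then $Q=X$ and $Y\ge1$. The displayed quantity is then $F_3+Q$, and $F_4+F_5=\min\{1,Q\}+(Q-1)^+=Q$. If $Y+z<2$, then $F_3=0$ and the displayed quantity is $Q$. In this case $P\le Y$ gives $Q-F_4=\max\{0,Q-1,Q-Y\}=F_5$. Hence $F$ is a transfer map. By Theorem~\ref{thm:synthesis}, it is a uniform limit of responses of monotone networks of degree $11$.

\begin{proposition}\label{prop:example}
The response $\Psi$ of every monotone network of degree at most $5$, with five on-ramps and five off-ramps, satisfies $\Delta(F,\Psi)\ge1/20$. Consequently, $\Delta^*(5,5)\ge1/20$.
\end{proposition}
\begin{proof}
Let $\Omega=\{1,2,3,4\}$. Let $h$ equal $0$ on $\emptyset$, $2$ on singletons, $3$ on the pairs other than $\{3,4\}$, and $4$ on all remaining sets. Adding an element to a set of size $0,1,2,3$ raises $h$ by an amount in $\{2\},\{1,2\},\{0,1\},\{0\}$, respectively. So $h$ is submodular, and its greedy vectors have entries in $[0,2]$.

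We claim that $h$ is $5$-dissipative. For $A\subseteq\Omega$, consider the submodular functions $h_A^s(S)=\min\{s,|S\cap A|\}$. The extension of $h_A^1$ is $\max_{a\in A}\xi^a$, and that of $h_A^{|A|-1}$ is $\sum_{a\in A}\xi^a-\min_{a\in A}\xi^a$. Every transfer map $T$ satisfies
\[
\sum_i\max_{a\in A}T_i(x^a)\le\Big|T\Big(\bigvee_{a\in A}x^a\Big)\Big|=\sum_i\max_{a\in A}x_i^a,
\]
and the reverse inequality holds for minima. By \eqref{eq:greedy}, every sum of functions of these two types therefore satisfies \eqref{eq:dissipative}.

A chain contains exactly one pair, so five chains miss at least one of the six pairs. On all sets other than the missed pair, $h$ agrees with the following function:
\[
\begin{array}{c|l}
\text{missed pair}&\text{function}\\ \hline
\{3,4\}&h^1_{\{1,2,3,4\}}+h^3_{\{1,2,3,4\}}\\[2pt]
\{1,2\}&h^1_{\{1,3\}}+h^1_{\{1,4\}}+h^1_{\{2,3\}}+h^1_{\{2,4\}}\\[2pt]
\{1,3\}&h^1_{\{1,2,4\}}+h^1_{\{2,3\}}+h^2_{\{1,3,4\}}
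\end{array}
\]
The other three pairs follow from the symmetries $1\leftrightarrow2$ and $3\leftrightarrow4$. A greedy vector depends only on the values along its chain, so the claim is proved.

Now take the scenarios
\[
\begin{array}{c|c|c}
a&\lambda^a&F(\lambda^a)\\ \hline
1&(1,1,0,0,1)&(1,1,0,0,1)\\
2&(0,0,1,1,1)&(1,1,1,0,0)\\
3&(1,0,1,0,0)&(1,0,0,1,0)\\
4&(0,1,0,1,0)&(0,1,0,1,0)
\end{array}
\]
The vectors $\lambda_i$ are the indicators of the five pairs other than $\{3,4\}$, so $\sum_i\hat h(\lambda_i)=15$. The vectors $F_j(\lambda)$ are the indicators of $\{1,2,3\}$, $\{1,2,4\}$, $\{2\}$, $\{3,4\}$ and $\{1\}$, so $\sum_j\hat h(F_j(\lambda))=16$. Let $p_j$ be the greedy vector of a chain adapted to $F_j(\lambda)$. Proposition~\ref{prop:dissipation}, applied to equilibria, gives
\[
15\ge\sum_j\hat h(\Psi_j(\lambda))\ge\sum_j\ip{p_j}{\Psi_j(\lambda)}\ge16-2\sum_a\sum_j\big(F_j(\lambda^a)-\Psi_j(\lambda^a)\big)^+ .
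\]
The double sum is thus at least $1/2$, while $\sum_a|\lambda^a|=10$. Hence $\Delta(F,\Psi)\ge1/20$. The last assertion follows from Theorem~\ref{thm:synthesis} and the triangle inequality for $\Delta$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Up to approximation, preservation of order and of total flow are the only restrictions on the response of a monotone dynamical transportation network. Bounding the junction degree imposes further restrictions, and these cannot be removed by additional cells, cycles or time-varying rules. In the worst case, a degree proportional to the number of ramps is necessary for routing any fixed fraction of the traffic correctly, and it is sufficient for arbitrary accuracy. In particular, no finite catalogue of junction types generates the monotone class.

The large merges used here were designed for the proofs, and we do not claim that they describe real intersections. We have also not optimized the exponent $1/10$ or the constants. It remains to find the exact rate at which $\Delta^*(n,k)$ tends to one, and to decide whether a bounded degree suffices when the number of off-ramps is fixed.

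\appendix

\section{Submodular functions}
\label{app:submodular}

The following facts go back to \cite{Edmonds,Lovasz}. A real function $h$ on the subsets of $\Omega$ is \emph{submodular} if $h(S\cup S')+h(S\cap S')\le h(S)+h(S')$ for all $S,S'$. Equivalently, the increment $h(S\cup\{a\})-h(S)$ is non-increasing in $S\not\ni a$. Assume that $h(\emptyset)=0$. The \emph{Lov\'asz extension} of $h$ is
\[
\hat h(\xi)=\int_0^\infty h(\{a:\xi^a>\theta\})\,d\theta,\qquad\xi\in\RR_+^\Omega .
\]
By a \emph{chain} we mean a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_{|\Omega|}=\Omega$ in which each set adds one element to the previous one. It is \emph{adapted} to $\xi$ if it contains all the level sets $\{a:\xi^a>\theta\}$, $\theta\ge0$. Every $\xi$ has an adapted chain. The \emph{greedy vector} $p\in\RR^\Omega$ of a chain is given by $p^a=h(S_l)-h(S_{l-1})$, where $S_l\setminus S_{l-1}=\{a\}$.

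Let $h$ be submodular. Adding the elements of a set $S$ in the order of the chain shows that $\sum_{a\in S}p^a\le h(S)$, with equality if $S$ belongs to the chain. Integration over level sets gives
\begin{equation}\label{eq:greedy}
\ip{p}{\xi}\le\hat h(\xi)\quad\forall\xi\in\RR_+^\Omega,\qquad\text{with equality if the chain is adapted to }\xi .
\end{equation}
In particular, $\hat h$ is a maximum of finitely many linear functions, and hence is Lipschitz.

\section{Proof of Lemma~\ref{lem:expander}}
\label{app:technical}

Take the union of $D$ independent, uniformly random perfect matchings between $\Omega$ and $\R$, and ignore multiplicities. Fix a set $X$ in one side, of size $s$ with $1\le s\le M$. Reveal the $Ds$ partners of its elements one at a time. Given the past, the next partner is uniform over at least $n-s\ge n/2$ vertices, of which at most $Ds$ have appeared before. It is therefore a repetition with conditional probability at most $2Ds/n$.

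If \eqref{eq:expansion} fails for $X$, there are at least $2s$ repetitions. This has probability at most
\[
\binom{Ds}{2s}\Big(\frac{2Ds}{n}\Big)^{2s}\le\Big(\frac{eD^2s}{n}\Big)^{2s}.
\]
Each side has at most $(en/s)^s$ subsets of size $s$. Since $s\le n/(81D^4)$ and $e^3/81<1/4$, the probability that \eqref{eq:expansion} fails for some $X$ is at most
\[
2\sum_{1\le s\le M}\Big(\frac{e^3D^4s}{n}\Big)^s\le2\sum_{s\ge1}4^{-s}=\frac23<1 .
\]
Hence a graph with the required properties exists. \qed

\end{document}
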